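# Sharp Query Bounds for Unbiased Stable Targets in Diffusion Models with Concentrated Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable target field (STF) of Xu, Tong and Jaakkola lowers the variance of denoising score matching (DSM) by averaging over a reference batch. Its authors ask what can be gained by drawing that batch near the clean sample. We answer in terms of one number, the normalized DSM variance $v=\sigma_t^2V_{\rm DSM}(t)$. We count inner products with the noisy sample and allow free preprocessing of the data distribution. Suppose that $v\to\infty$ and that the per-sample loss concentrates around $v$. Then $e^{(1/2+o(1))v}$ inner products suffice for an exactly unbiased target that removes all but a vanishing fraction of the variance, whatever the dimension or dataset size. The constant $1/2$ is optimal. On a dataset of dimension $e^{\Theta(v)}$, no unbiased procedure with $e^{(1/2-\varepsilon)v}$ adaptive queries removes a fixed fraction of the variance, even with low-degree polynomial control variates. For properly weighted batches chosen before the noise, removing almost all the variance takes $e^{(1/4-o(1))v}$ points on every distribution, and $1/4$ is also optimal.

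## 1 Introduction

Diffusion models learn a score field by regression on noisy targets (Vincent, 2011; Song et al., 2021). Xu et al. (2023) observed that these targets vary most at intermediate noise levels. They proposed STF, a weighted average of conditional scores over $n$ independent reference points, and bounded its variance by a term of order $1/n$ for large $n$.

That analysis does not say how large $n$ has to be. Its coefficient involves a divergence between the posterior and the whole data distribution, which can be enormous. Xu et al. close by calling for a study of other batch sampling procedures, and they expect neighbors of the clean sample to do better. Niedoba et al. (2024) later used neighbors of the noisy sample. To our knowledge, the limits of such schemes have not been determined.

We show that their cost is governed by the variance $v$ that is to be removed. When the per-sample loss concentrates, the smallest properly weighted batch that is chosen before the noise and removes almost all the variance satisfies

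$$e^{(1/4-o(1))v}\;\le\; n\;\le\; e^{(1/2+o(1))v}.$$

Neither constant can be improved. In the worst case, an unbiased procedure cannot lower the exponent even by searching the data after it sees the noise.

The paper makes four contributions. **(1)** We construct an exactly unbiased neighbor target (Section 4) and bound its variance through the tail of the per-sample loss alone (Section 5.1). **(2)** We prove a matching lower bound for adaptive unbiased procedures, and an exponential lower bound for biased ones, both in exponentially large dimension (Section 5.2). **(3)** We give a sharp lower bound, valid for every distribution, for properly weighted batches chosen before the noise (Section 5.3). **(4)** We show that on Gaussian data, neighbors beat independent references by an arbitrarily large factor in the exponent (Section 6).

## 2 Background on diffusion models

Fix a time $t$ with transition kernel $\mathcal N(\mathbf x,\sigma_t^2I)$. This covers VE, EDM and, after rescaling, VP. Dividing by $\sigma_t$, write

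$$Y=X+Z,\qquad X\sim p,\qquad Z\sim\gamma=\mathcal N(0,I_d),$$

with $X$ and $Z$ independent. Throughout, $p$ has a finite second moment and is not a point mass.

Let $\varphi$ be the density of $\gamma$ and $p_Y$ the density of $Y$. Let $\pi_y$ be the law of $X$ given $Y=y$, with mean $m(y)$. Then $\nabla\log p_Y(y)=m(y)-y$. Logarithms are natural, $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$, and $Q$ is the standard normal upper tail.

Every training target can be written as $(T-Y)/\sigma_t$, where $T$ estimates $m(Y)$. We call $T$ the target as well. It is *unbiased* if $\mathbb E[T\mid Y]=m(Y)$, so that the true score minimizes the regression loss. DSM uses $T=X$. STF takes $x_1=X$ and independent $x_2,\dots,x_n\sim p$, and uses

$$T_{\rm STF}=\sum_{i=1}^n\frac{\varphi(Y-x_i)}{\sum_j\varphi(Y-x_j)}\,x_i .$$

## 3 Understanding the cost of a training target

Define

$$\ell=\|X-m(Y)\|^2,\qquad v=\mathbb E\,\ell,\qquad \mathcal V(T)=\mathbb E\|T-m(Y)\|^2 .$$

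For unbiased $T$, the quantity $\mathcal V(T)/\sigma_t^2$ is the average trace-of-covariance of Xu et al. In particular, $v=\sigma_t^2V_{\rm DSM}(t)$. The variable $\ell$ is the per-sample DSM loss of the exact score under the usual weighting $\sigma_t^2$.

A sequence of distributions is **concentrated** if $v\to\infty$ and $\ell/v\to1$ in probability. Growing products of a fixed distribution are an example. We use two cost models.

**Query procedures.** A procedure knows $p$ and $X$, and has private randomness and unlimited computation. It adaptively chooses vectors $a$ and receives $\langle a,Y\rangle$. Its *cost* is the expected number of queries. It has *degree* $D$ if its output $T$ is a polynomial of degree at most $D$ in all coordinates of $Y$. The coefficients may depend arbitrarily on $X$, the randomness and the answers.

STF has degree $0$ and cost at most $n$, since $\|Y\|^2$ cancels from its weights. The model includes any nearest-neighbor index that reads $Y$ through inner products or differences of squared distances. Positive degree allows polynomial control variates free of charge.

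**Blind batches.** A blind batch of size $n$ consists of points $x_1,\dots,x_n$ and nonnegative random weights $w_i$ that sum to one. We require that $(X,x_1,\dots,x_n)$ be independent of $Z$. The weights may depend on anything, including $Z$, but they must be *proper*:

$$\mathbb E\Big[\sum_i w_i\,g(x_i)\,\Big|\,Y\Big]=\int g\,d\pi_Y\qquad\text{for all bounded measurable }g .$$

The target $T=\sum_iw_ix_i$ is then unbiased, and $\mathcal V(T)\le v$ by Jensen's inequality.

STF is a blind batch. Given $Y$ and the batch in shuffled order, its weights are the conditional law of the position of $X$. So STF is exactly unbiased, as Yang et al. (2026) proved for its symmetrized form.

## 4 Treating the clean sample as a posterior draw

Given $Y$, the clean sample is an exact draw from $\pi_Y$. Any Markov step that preserves $\pi_Y$ turns it into another exact draw. We use the multiple-try Metropolis step of Liu et al. (2000), with the proposal

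$$K(x,dx')=\kappa(x,x')\,p(dx'),\qquad \kappa(x,x')=\int\frac{\varphi(y-x)\varphi(y-x')}{p_Y(y)}\,dy. \tag{1}$$

The neighbors of $x$ are thus the points with which noise tends to confuse it. The integral is finite because $p_Y(y)\ge c\,\varphi(y)e^{-C\|y\|}$ for some $c,C>0$. The table $\kappa$ does not depend on the training noise, so it can be prepared in advance.

> **Algorithm 1: The neighbor target**
>
> **Input:** $X$, $Y$ and integers $M,L\ge1$. Let $w(x,x')=e^{\langle Y,x'\rangle-\|x'\|^2/2}/\kappa(x,x')$.
>
> 1. Draw candidates $X_1,\dots,X_M$ independently from $K(X,\cdot)$. Set $S=\sum_jw(X,X_j)$.
> 2. Independently for $k=1,\dots,L$:
>    - Select $X^\circ=X_j$ with probability $w(X,X_j)/S$.
>    - Draw $\tilde X_1,\dots,\tilde X_{M-1}$ independently from $K(X^\circ,\cdot)$.
>    - Set $\tilde S=w(X^\circ,X)+\sum_jw(X^\circ,\tilde X_j)$.
>    - Set $X_k^+=X^\circ$ with probability $\min(1,S/\tilde S)$, and $X_k^+=X$ otherwise.
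> 3. **Return** $T_{\rm N}=\frac1L\sum_kX_k^+$.

The algorithm has degree $0$ and makes at most $(L+1)M$ queries. It never evaluates $p_Y(Y)$. For a finite dataset, Appendix A.4 builds an adequate table by simulation.

## 5 Analysis

We first bound the variance of the neighbor target. We then show that its exponent is optimal in the worst case, and bound how much any single distribution allows a blind batch to improve on it.

### 5.1 A dimension-free variance bound

**Theorem 1.** *For every $p$, the target $T_{\rm N}$ comes from a blind batch of size $M+1$, so it is exactly unbiased. If $u>0$, $0<\varepsilon\le1$ and $M\ge e^{(1/2+4\varepsilon)u}$, then*

$$\sqrt{\mathcal V(T_{\rm N})}\le 18\sqrt{\frac{\mathbb E(\ell-u)_+}{\varepsilon}}+\frac7\varepsilon\,e^{-\varepsilon^2u/2}+\sqrt{\frac uL}.$$

The proof is in Appendix A. It rests on one observation. Let $X'$ be a second draw from $\pi_Y$, and view its importance weight relative to $K(X,\cdot)$ as a function of the noise. This function is a probability density with respect to $\gamma$, and the gradient of its logarithm is $X'-m(Y)$. The Gaussian log-Sobolev inequality therefore bounds the expected log-weight by $v/2$. Theorem 1 uses a truncated form of this bound.

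**Corollary 2.**

*(a) Along every concentrated sequence, $e^{(1/2+o(1))v}$ queries give $\mathcal V(T_{\rm N})=o(v)$.*

*(b) If $v\ge1$, $\mathbb E\ell^2\le bv^2$ and $0<\delta\le1$, then $e^{O(bv/\delta)}$ queries give $\mathcal V(T_{\rm N})\le\delta v$. The implied constant is absolute.*

*Proof.* (a) We have $\zeta:=\mathbb E(\ell/v-1)_+=\mathbb E(1-\ell/v)_+\to0$. Take $u=v$, $L=\lceil v\rceil$ and $\varepsilon=\max(\zeta^{1/2},v^{-1/4})$.

(b) Take $\varepsilon=1$, $u=289\,bv/\delta$ and $L=\lceil u^2\rceil$. Use $(\ell-u)_+\le\ell^2/(4u)$ and $e^{-u/2}\le u^{-1/2}$. ∎

### 5.2 Adaptive search does not improve the worst case

**Theorem 3.** *There are two sequences of finite datasets, with $v\to\infty$ and dimension $e^{\Theta(v)}$, for which the following holds. Fix $\varepsilon\in(0,1/2)$, and consider query procedures of cost at most $e^{(1/2-\varepsilon)v}$ and degree at most $v/20$.*

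*(a) The first sequence is concentrated, and every such procedure that is unbiased has $\mathcal V(T)\ge(1-o(1))v$.*

*(b) The second sequence has $\mathbb E\ell^2\le5v^2$, and every such procedure, biased or not, has $\mathcal V(T)\ge(1-o(1))v$.*

The proof is in Appendix B. On the first dataset, the transition is abrupt. Below the exponent $v/2$, unbiased targets are asymptotically no better than DSM. Just above it, Algorithm 1 removes almost all the variance.

Part (b) and Corollary 2(b) show that, under $\mathbb E\ell^2\le5v^2$, the worst-case cost of halving the error is $e^{\Theta(v)}$ whether or not bias is allowed. A large dimension is unavoidable in this model, since $d$ queries reveal $Y$.

### 5.3 A lower bound for every distribution

**Theorem 4.**

*(a) For every $p$ and every blind batch of size $n$,*

$$\mathcal V(T)\ge v\Big(1-\frac{4\log n}{v}\Big)_+^2\ge v-8\log n .$$

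*(b) The first bound is asymptotically sharp along its whole curve. Fix a rational $c=j/b\in(0,1]$ and $\varepsilon>0$. For a large enough fixed $r$, the uniform law on $\{-r,r\}^d$ has blind batches with $\log n\le(c/4+\varepsilon)v$ and $\mathcal V(T)/v\to(1-c)^2$, as $d\to\infty$ through multiples of $b$.*

The proof is in Appendix C. For example, if $v=1000$, no blind batch of $4096$ points removes more than $6.7\%$ of the variance.

## 6 Examples

Gaussian data show two further effects.

**Proposition 5.** *Let $p=\mathcal N(0,\tau^2I_d)$, so that $v=d\tau^2/(1+\tau^2)$.*

*(a) Every blind batch of size $n$ has $\sqrt{\mathcal V(T)}\ge\sqrt v-\sqrt{2(1+\tau^2)\log n}$.*

*(b) Fix $\tau,\varepsilon>0$ and let $d\to\infty$. If $\log n\le(1-\varepsilon)\frac d2\log(1+\tau^2)$, then $\mathcal V(T_{\rm STF})/v\to1$.*

The proof is in Appendix C. For small $\tau$, part (a) shows that the constant $1/2$ is optimal for blind batches already in dimension proportional to $v$.

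For large $\tau$, part (b) confirms the expectation of Xu et al. The exponent that STF needs per coordinate grows without bound. The neighbor target needs at most $e^{(1/2+o(1))d}$ queries for every $\tau$.

## 7 Related work

**Reference batches.** The closest work is Xu et al. (2023). Yang et al. (2026) extend it to flow matching and compute the coefficient of $1/n$ in the variance as $n\to\infty$. Niedoba et al. (2024) analyze a biased estimator whose proposal uses nearest neighbors of $Y$. These papers study particular estimators, whereas we bound the cost of whole classes. Target score matching (De Bortoli et al., 2024) reduces variance by other means when the clean score is known.

**Importance sampling.** Chatterjee and Diaconis (2018) showed that, when the log-weight concentrates, the necessary sample size is roughly the exponential of a Kullback–Leibler divergence. Proposition 5(b) is an instance of their principle, and Appendix A.2 uses a similar truncation. For STF, the average divergence is the mutual information $I(X;Y)$, which accumulates the loss over all larger noise levels (Guo et al., 2005). For the proposal (1), we show that it is controlled by the loss at the current level.

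**Multiple proposals.** The acceptance rule in Algorithm 1 and its reversibility are due to Liu et al. (2000). The kernel $K$ is the noising and denoising chain studied by Bengio et al. (2013). Caprio et al. (2025) compare multiple-try chains with their ideal limits under moment conditions on the weights. Pozza and Zanella (2024) prove polylogarithmic limits on the speed-up from multiple Gaussian random-walk proposals for strongly log-concave targets. Theorem 4 is similar in spirit, but uses only that the proposals are independent of the noise.

**Adaptive measurements.** Arias-Castro et al. (2013) and Price and Woodruff (2013) prove lower bounds for recovering a planted sparse signal from adaptive measurements. In our problem the signal is known, and the procedure must locate large coordinates of the noise.

## 8 Conclusion

For concentrated loss, the worst-case query cost of an unbiased target with vanishing relative variance is $\exp\big((\tfrac12+o(1))\sigma_t^2V_{\rm DSM}(t)\big)$. Neighbors of the clean sample attain this cost, and no distribution lets a blind batch improve the exponent by more than a factor of two.

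Our bounds concern target variance and query counts. They do not charge for preprocessing or predict sample quality. We leave open the cost of biased targets under concentrated loss.

# Appendix

We use two classical inequalities.

**Log-Sobolev inequality** (Gross, 1975). For positive, locally Lipschitz, $\gamma$-integrable $F$,

$$\int F\log F\,d\gamma-\int F\,d\gamma\,\log\int F\,d\gamma\le\frac12\int F\,\|\nabla\log F\|^2\,d\gamma .$$

**Hypercontractivity** (Janson, 1997, Chapter 5). A real polynomial $P$ of degree at most $D$ in a Gaussian vector satisfies $\|P\|_{L^8}\le7^{D/2}\|P\|_{L^2}$.

## A Proof for Theorem 1

Let $X'$ have law $\pi_Y$, independently of $X$ given $Y$. Define

$$\omega(x,x',y)=\frac{\varphi(y-x')}{p_Y(y)\,\kappa(x,x')},\qquad \theta=\mathbb E\min\Big(1,\frac{\omega(X,X',Y)}M\Big).$$

Then $\omega(x,x',y)K(x,dx')=\pi_y(dx')$. The weight $w$ in Algorithm 1 equals $\omega$ times a function of $Y$ alone, so we may use $\omega$ in its place. We often omit the argument $y$.

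Sections A.1 and A.2 use only that $\kappa>0$ and $\int\kappa(x,\cdot)\,dp=1$.

### A.1 Exact unbiasedness

Fix $Y=y$ and one round of step 2. Let $\mathbf U$ list the unselected candidates, and let $\tilde{\mathbf U}$ list the points drawn around $X^\circ$. Put

$$A=\frac{\omega(X,X^\circ)+\sum_j\omega(X,U_j)}M,\qquad \tilde A=\frac{\omega(X^\circ,X)+\sum_j\omega(X^\circ,\tilde U_j)}M .$$

Summing over the $M$ possible positions of the selected candidate shows that $(X,X^\circ,\mathbf U,\tilde{\mathbf U})$ has density $1/A$ with respect to

$$\mathbb P^*=\pi_y(dx)\,\pi_y(dx^\circ)\,K(x,\cdot)^{\otimes(M-1)}(d\mathbf u)\,K(x^\circ,\cdot)^{\otimes(M-1)}(d\tilde{\mathbf u}).$$

The swap $(x,\mathbf u)\leftrightarrow(x^\circ,\tilde{\mathbf u})$ preserves $\mathbb P^*$ and exchanges $A$ with $\tilde A$. Accepted moves have density

$$A^{-1}\min(1,A/\tilde A)=1/\max(A,\tilde A),$$

which is symmetric under the swap. Thus $X$ and $X^\circ$ have the same law on the acceptance event, and $X_k^+\sim\pi_y$.

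Consequently, the empirical frequencies of the $X_k^+$ are proper weights on $X,X_1,\dots,X_M$. These points are independent of $Z$, so they form a blind batch.

### A.2 From weights to variance

**Lemma 6.** *For every $u>0$,*

$$\sqrt{\mathcal V(T_{\rm N})}\le\sqrt{\mathbb E(\ell-u)_+}+14\sqrt{u\theta}+\sqrt{u/L}.$$

*Proof.* **Step 1: Truncate the residual.** Let $h(x)$ be the projection of $x-m(Y)$ onto the ball of radius $\sqrt u$ about the origin. Put $\bar h=h-\int h\,d\pi_Y$, so that $\|\bar h\|\le2\sqrt u$.

The remainder $x-m(Y)-h(x)$ has squared norm at most $(\|x-m(Y)\|^2-u)_+$. Centering it under $\pi_Y$ gives $x-m(Y)-\bar h(x)$ and does not increase its second moment. Since $X_k^+\sim\pi_Y$,

$$\Big\|T_{\rm N}-m(Y)-\frac1L\sum_k\bar h(X_k^+)\Big\|_{L^2}\le\sqrt{\mathbb E(\ell-u)_+}.$$

Given $\mathcal G=\sigma(Y,X,X_1,\dots,X_M)$, the rounds are i.i.d., and $\bar h(X_k^+)$ has total variance at most $u$. So the average of the $\bar h(X_k^+)$ lies within $\sqrt{u/L}$, in $L^2$, of

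$$\mathbb E[\bar h(X_1^+)\mid\mathcal G]=2\sqrt u\,\frac BA+\mathbb E\big[(h(X)-h(X^\circ))(1-A/\tilde A)_+\,\big|\,\mathcal G\big], \tag{2}$$

where $B=\frac1M\sum_j\omega(X,X_j)\,\bar h(X_j)/(2\sqrt u)$.

**Step 2: Control the importance sums.** Let $\eta(a)=\|a\|^2$ for $\|a\|\le1$, and $\eta(a)=2\|a\|-1$ otherwise. This function is 2-Lipschitz and at most $\|a\|^2$. Hence $\eta(a+a')\le\|a\|^2+2\|a'\|$.

Condition on $(X,Y)$ and take a function $g$ with $\|g\|\le1$. Split

$$\frac1M\sum_j\omega(X,X_j)g(X_j)-\int g\,d\pi_Y$$

into two centered sums, according to whether $\omega\le M$. The sum with $\omega\le M$ has second moment at most $\int(\omega/M)\mathbf 1_{\omega\le M}\,d\pi_Y$. The other has expected norm at most $2\pi_Y(\omega>M)$. Taking $g=1$ and $g=\bar h/(2\sqrt u)$ gives

$$\mathbb E\,\eta(A-1)\le4\theta,\qquad \mathbb E\,\eta(B)\le4\theta. \tag{3}$$

We have $\|B/A\|\le1$ and $B/A=B+(1-A)B/A$. Therefore

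$$\|B/A\|\le\min(1,\|B\|)+\min(1,|A-1|),$$

and (3) yields $\|B/A\|_{L^2}\le4\sqrt\theta$.

**Step 3: Control rejection.** Checking the cases $A\le1$ and $A>1$ gives

$$(1-A/\tilde A)_+\le(1-A)_++\min(A,1)(1-1/\tilde A)_+ .$$

The first term has second moment $\mathbb E[\eta(A-1);A\le1]$. For the second, let $\mathbb E^*$ denote expectation under $\mathbb P^*$, averaged over $Y$. The density $1/A$, the bound $\min(A,1)^2\le A$ and the swap give

$$\mathbb E\big[\min(A,1)^2(1-1/\tilde A)_+^2\big]\le\mathbb E^*(1-1/A)_+^2=\mathbb E\frac{(A-1)_+^2}{A}\le\mathbb E[\eta(A-1);A>1].$$

By (3), $\|(1-A/\tilde A)_+\|_{L^2}\le\sqrt{8\theta}$. So (2) has $L^2$ norm at most $2\sqrt u\,(4+\sqrt8)\sqrt\theta\le14\sqrt{u\theta}$. ∎

### A.3 Bounding the weights by the loss

The following is a truncated variant of Herbst's argument.

**Lemma 7.** *For the kernel (1), under the assumptions of Theorem 1,*

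$$u\theta\le\frac{4\,\mathbb E(\ell-u)_+}{3\varepsilon}+\frac{e^{-\varepsilon^2u}}{4\varepsilon^2}.$$

*Proof.* **Step 1: Condition on both clean points.** The joint law of $(X,X',Z)$ is

$$p(dx)\,K(x,dx')\,\omega(x,x',x+z)\,\gamma(dz).$$

Put $g(z)=\log\omega(x,x',x+z)$. By (1), $\int e^g\,d\gamma=1$. So $\nu=e^g\gamma$ is the law of $Z$ given $(X,X')=(x,x')$. Since $\nabla\log p_Y(y)=m(y)-y$,

$$\nabla g(z)=x'-m(x+z).$$

Thus $\ell':=\|\nabla g(Z)\|^2$ has the same unconditional law as $\ell$.

**Step 2: Apply log-Sobolev with a cutoff.** Put $\psi=\min(1,(e^g/M)^\varepsilon)$ and $F=e^g\psi$. Then $\theta\le\mathbb E\psi$, and $\|\nabla\log F\|\le(1+\varepsilon)\|\nabla g\|$ almost everywhere. The left side of the log-Sobolev inequality equals

$$\int\psi g\,d\nu+\Big[\int\psi\log\psi\,d\nu-\int\psi\,d\nu\,\log\int\psi\,d\nu\Big].$$

The bracket is nonnegative by Jensen's inequality. The negative part of $g$ has $\nu$-integral at most $1/e$, so we may average over $(X,X')$. This gives

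$$\mathbb E[\psi g]\le\tfrac12(1+\varepsilon)^2\,\mathbb E[\psi\ell']\le\tfrac12(1+\varepsilon)^2u\,\mathbb E\psi+2\,\mathbb E(\ell-u)_+ . \tag{4}$$

**Step 3: Bound the left side from below.** Let $s=\log M-\varepsilon u$. Where $g<s$,

$$\psi\cdot(s-g)=e^{-\varepsilon^2u}(s-g)e^{-\varepsilon(s-g)}\le\frac{e^{-\varepsilon^2u}}{e\varepsilon}.$$

Hence $\mathbb E[\psi g]\ge s\,\mathbb E\psi-e^{-\varepsilon^2u}/(e\varepsilon)$. The assumption on $M$ gives $s-\frac12(1+\varepsilon)^2u\ge\frac32\varepsilon u$. Combining these with (4), and using $\frac32e>4$, proves the lemma. ∎

Substituting Lemma 7 into Lemma 6 proves Theorem 1, since $1+14\sqrt{4/3}<18$. ∎

### A.4 Building the table by simulation

Draw independent $Z_1,\dots,Z_M\sim\gamma$ before training, and set

$$\hat\kappa(x,x')=\frac1M\sum_{i=1}^M\frac{\varphi(x+Z_i-x')}{p_Y(x+Z_i)} .$$

For a dataset of $N$ points, this takes $O(MN^2)$ Gaussian evaluations per noise level. The table is positive and integrates to one against $p$, so the target stays exactly unbiased.

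The ratio $\hat\kappa/\kappa$ is the average of the $M$ weights $\omega(x,x',x+Z_i)$, each of mean one. The argument for (3) gives $\mathbb E\,\eta(\hat\kappa/\kappa-1)\le4\theta$ at the pair $(X,X')$. So $\hat\kappa<\kappa/2$ with probability at most $16\theta$, and the new value of $\theta$ has expectation at most $18\theta$. Theorem 1 therefore holds for the variance averaged over the table, with larger absolute constants.

## B Proof for Theorem 3

### B.1 Large noise coordinates are hard to find

**Lemma 8.** *Let $r\ge1$ and $0\le f(z)\le\min(1,e^{r(z-r)})$. Suppose that a procedure makes adaptive linear queries to $Z\sim\gamma$, at most $n$ in expectation, and outputs $U\in\mathbb R^d$ of degree at most $D$. Then*

$$\mathbb E\sum_jf(Z_j)|U_j|\le\beta\,\|U\|_{L^2},$$

*where*

$$\beta=\big(4r^2n\,e^{r-r^2/2}+d\,e^{-3r^2/2}\big)^{1/2}+\big(2\cdot7^Dd\,e^{-7r^2/8}\big)^{1/2}.$$

*Proof.* **Step 1: Track the effort spent on each coordinate.** By Gram–Schmidt, we may take the queries $q_1,q_2,\dots$ to be orthonormal. Pad them with zero vectors up to index $d$. Let $\mathcal F_i$ be generated by the private randomness and the first $i$ answers, so that $q_i$ is $\mathcal F_{i-1}$-measurable.

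By induction, $Z$ given $\mathcal F_i$ is Gaussian with mean $\mu_i=\sum_{k\le i}\langle q_k,Z\rangle q_k$ and covariance $I-\sum_{k\le i}q_kq_k^\top$. Define

$$a_{ij}=\sum_{k\le i}q_{kj}^2,\qquad \rho_j=\max\{0\le i\le d:\ a_{ij}\le1/(4r^2)\},\qquad H_j=\{\rho_j<d\}.$$

Since $a_{i+1,j}$ is $\mathcal F_i$-measurable, $\rho_j$ is a stopping time and $H_j\in\mathcal F_{\rho_j}$. The sum $\sum_ja_{dj}$ is the number of nonzero queries. Markov's inequality therefore gives $\sum_j\mathbb P(H_j)\le4r^2n$.

**Step 2: Stop just before a coordinate receives much effort.** For each real $s$, the process $\exp(s\mu_{ij}-s^2a_{ij}/2)$ is a martingale in $i$ with mean one. Let $\Lambda_j$ be its value at $s=r$ and $i=\rho_j$. Optional stopping at parameter $kr$, together with $a_{\rho_j,j}\le1/(4r^2)$, gives

$$\mathbb E\Lambda_j^k\le e^{k(k-1)/8}\qquad\text{for all real }k\ge1. \tag{5}$$

The conditional Gaussian law gives

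$$\mathbb E[f(Z_j)\mid\mathcal F_{\rho_j}]\le\mathbb E[e^{r(Z_j-r)}\mid\mathcal F_{\rho_j}]=e^{-r^2/2}\Lambda_j. \tag{6}$$

**Step 3: Bound the coordinates that receive much effort.** By (5) with $k=4r+1$,

$$\mathbb E[\Lambda_j;\Lambda_j>e^r]\le e^{-4r^2}\,\mathbb E\Lambda_j^{4r+1}\le e^{-2r^2+r/2}\le e^{-r^2}.$$

Using $f^2\le f$ and (6),

$$\sum_j\mathbb E[f(Z_j)^2;H_j]\le e^{-r^2/2}\sum_j\big(e^r\,\mathbb P(H_j)+e^{-r^2}\big)\le4r^2n\,e^{r-r^2/2}+d\,e^{-3r^2/2}.$$

Cauchy–Schwarz gives the first term of $\beta$.

**Step 4: Bound the remaining coordinates.** On $H_j^c$ we have $\rho_j=d$. Given $\mathcal F_d$, the output $U_j$ is a polynomial of degree at most $D$ in a Gaussian vector. Apply Hölder's inequality, $f^{8/7}\le f$, (6) and hypercontractivity. On $H_j^c$ they give

$$\mathbb E[f(Z_j)|U_j|\mid\mathcal F_d]\le(e^{-r^2/2}\Lambda_j)^{7/8}\;7^{D/2}\;\mathbb E[U_j^2\mid\mathcal F_d]^{1/2}.$$

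Take expectations, sum over $j$ and apply Cauchy–Schwarz. Since $\mathbb E\Lambda_j^{7/4}\le2$ by (5), this gives the second term of $\beta$. ∎

A procedure that knows $X$ can convert between queries to $Y$ and queries to $Z$. Polynomials in $Y$ are polynomials in $Z$ of the same degree. So the lemma applies to query procedures, with $X$ counted as private randomness.

### B.2 Part (a): a simplex

Let $R\to\infty$ and $d=\lceil e^{3R^2/4}\rceil$. Take $X=Re_J$, where $e_j$ are the coordinate vectors and $J$ is uniform on $\{1,\dots,d\}$. The posterior probability of the true point satisfies

$$\pi_Y(\{X\})\le\exp\big(R\,(R+Z_J-\max_{j\ne J}Z_j)\big).$$

This tends to zero in probability, because $\max_{j\ne J}Z_j/R\to\sqrt{3/2}$. Hence

$$\mathbb E\|m(Y)\|^2=\mathbb E\langle X,m(Y)\rangle=R^2\,\mathbb E\,\pi_Y(\{X\})=o(R^2).$$

It follows that $v=(1-o(1))R^2$ and $\ell/v\to1$ in probability. The sequence is concentrated.

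Apply Lemma 8 with $r=R-\sqrt R$ and $f(z)=\mathbf 1_{z\ge r}$. Then $\beta\to0$, by the bound on the cost and the inequality $\frac34+\frac{\log7}{20}<\frac78$.

Let $T$ be unbiased. We may assume that it is square integrable, since otherwise $\mathcal V(T)=\infty$. As $\mathbb E[T\mid Y]=\mathbb E[X\mid Y]$,

$$\mathbb E\sum_jf(Y_j)T_j=\mathbb E\sum_jf(Y_j)X_j=R\,\big(1-Q(\sqrt R)\big).$$

Since $Y_j=Z_j$ for $j\ne J$, the left side is at most

$$\mathbb E|T_J|+\mathbb E\sum_jf(Z_j)|T_j|\le(1+\beta)\|T\|_{L^2}.$$

So $\|T\|_{L^2}\ge(1-o(1))R$. By unbiasedness,

$$\mathcal V(T)=\mathbb E\|T\|^2-\mathbb E\|m(Y)\|^2\ge(1-o(1))v.\qquad∎$$

### B.3 Part (b): a cube with rare confusions

Let $r\to\infty$ and $f(z)=1/(1+e^{-2r(z-r)})$. This function satisfies the hypothesis of Lemma 8. Put $\alpha=\mathbb Ef(Z_1)^2$, so that $Q(r)/4\le\alpha\le e^{-r^2/2}$. Let $X$ be uniform on $\{-r,r\}^d$, where

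$$d=\lceil1/(4\alpha)\rceil=e^{(1/2+o(1))r^2}.$$

Condition on $X$, and reflect coordinates so that $X=(-r,\dots,-r)$. Reflection preserves the law of the noise, the cost and the degree. Since $m_j(Y)=r\tanh(rY_j)$,

$$m_j(Y)-X_j=2rf(Z_j),\qquad \ell=4r^2\sum_jf(Z_j)^2 .$$

Thus $v=4r^2d\alpha$ lies between $r^2$ and $(1+4\alpha)r^2$. Also $\operatorname{Var}\ell\le16r^4d\alpha\le4v^2$, so $\mathbb E\ell^2\le5v^2$.

Again $\beta\to0$. For square-integrable $T$, Lemma 8 with $U=T-X$ gives

$$\mathcal V(T)\ge\|U\|_{L^2}^2-4r\beta\|U\|_{L^2}+v\ge v-4r^2\beta^2=(1-o(1))v.\qquad∎$$

## C Proofs for Theorem 4 and Proposition 5

We use a standard selection inequality (compare Russo and Zou, 2016). Let $(\xi_1,\dots,\xi_n)$ be independent of $Z$, and let $I$ be any random index with $\mathbb E\|\xi_I\|^2<\infty$. For $s>0$,

$$\mathbb E\,e^{s\langle Z,\xi_I\rangle-s^2\|\xi_I\|^2/2}\le\sum_i\mathbb E\,e^{s\langle Z,\xi_i\rangle-s^2\|\xi_i\|^2/2}=n.$$

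Jensen's inequality and optimization over $s$ give

$$\mathbb E\langle Z,\xi_I\rangle\le\sqrt{2\log n}\;\|\xi_I\|_{L^2}. \tag{7}$$

Given a blind batch, draw $I$ according to its weights. Put $X^+=x_I$ and $\Delta=\mathbb E\|X^+-X\|^2$. Proper weighting means that $(X^+,Y)$ has the same law as $(X,Y)$. Expanding $\mathbb E\|Y-X^+\|^2=\mathbb E\|Z\|^2$ yields

$$\Delta=2\,\mathbb E\langle Z,X^+-X\rangle. \tag{8}$$

Expanding $\Delta$ around $m(Y)$ and averaging over $I$ yields

$$\Delta=2v-2\,\mathbb E\langle T-m(Y),X-m(Y)\rangle\ge2v-2\sqrt{v\,\mathcal V(T)}. \tag{9}$$

**Theorem 4(a).** Apply (7) with $\xi_i=x_i-X$. By (8), $\Delta\le2\sqrt{2\Delta\log n}$, so $\Delta\le8\log n$. Now (9) gives $\sqrt{\mathcal V(T)/v}\ge1-4(\log n)/v$. The second bound follows from $(1-a)_+^2\ge1-2a$. ∎

**Theorem 4(b).** The posterior and the kernel $K$ factor over coordinates. By symmetry, $K$ flips each sign independently with some probability $q$. A posterior draw cannot guess the true sign better than the Bayes rule, so $q\ge Q(r)$. Also

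$$v=\tfrac12\,\mathbb E\|X-X'\|^2=2r^2qd.$$

The binary entropy satisfies $H(q)\le q\log(e/q)$. Therefore

$$\frac{d\,H(q)}v\le\frac{\log(e/Q(r))}{2r^2},$$

and the right side tends to $1/4$ as $r\to\infty$. Fix $r$ and $\delta>0$ such that $d\,(H(q)+\delta)/v<1/4+\varepsilon$. This condition does not depend on $d$.

Divide the coordinates into $b$ equal blocks. For each union $E$ of $j$ blocks, run Algorithm 1 on the coordinates in $E$, leaving the others equal to those of $X$. Use $M=\lceil e^{cd(H(q)+\delta)}\rceil$ and $L=d$. Call the result $T_E$.

For this subproblem, $\omega(X,X',Y)\le1/K(X,\{X'\})$. The logarithm of the right side is a sum of $cd$ i.i.d. bounded terms with mean $H(q)$, so $\theta\to0$. The loss on $E$ is also a sum of i.i.d. bounded terms, with total mean $cv$. Lemma 6 with $u=cv$ shows that $T_E-m(Y)$, restricted to $E$, has $L^2$ norm $o(\sqrt d)$.

Let $T$ be the average of the $T_E$. It comes from a blind batch of size $n=1+\binom bjM$, and $\log n\le(c/4+\varepsilon)v$ for large $d$. Each coordinate lies outside a fraction $1-c$ of the sets $E$. Hence

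$$\big\|T-m(Y)-(1-c)(X-m(Y))\big\|_{L^2}=o(\sqrt d),$$

and $\mathcal V(T)/v\to(1-c)^2$. ∎

**Proposition 5(a).** Apply (7) with $\xi_i=x_i$. Here $\mathbb E\|X^+\|^2=d\tau^2=(1+\tau^2)v$ and $\mathbb E\langle Z,X\rangle=0$. So (8) and (9) give

$$v-\sqrt{v\,\mathcal V(T)}\le\mathbb E\langle Z,X^+\rangle\le\sqrt{2(1+\tau^2)\,v\log n}.\qquad∎$$

**Proposition 5(b).** For STF,

$$1-w_1\le\min\Big(1,\sum_{i\ge2}\frac{\varphi(Y-x_i)}{\varphi(Y-X)}\Big).$$

Jensen's inequality, conditionally on $(X,Y)$, gives

$$\mathbb P(X^+\ne X)\le\mathbb E\min\Big(1,\frac{n\,p_Y(Y)}{\varphi(Y-X)}\Big).$$

This tends to zero, because $\frac1d\log\frac{\varphi(Y-X)}{p_Y(Y)}\to\frac12\log(1+\tau^2)$ in probability.

Both $X$ and $X^+$ have law $p$, so $\mathbb E\|X^+-X\|^4=O(d^2)$. Cauchy–Schwarz now gives $\Delta=o(d)$. By (9) and $\mathcal V(T_{\rm STF})\le v$, we conclude that $\mathcal V(T_{\rm STF})/v\to1$. ∎
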